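# Sharp Accuracy Limits for Coverage and Mapping by Robotic Ensembles without Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately $N$ diffusing robots of bounded speed can produce a prescribed distribution of activity without measuring their positions. The robots reflect at the walls of a bounded Lipschitz domain with a uniform exterior ball condition, and they act everywhere at a common preprogrammed rate. Let $\varepsilon\ll1$ be the inverse Péclet number. We measure the error for the worst target in the 1-Wasserstein distance, with no limit on mission time. With a broadcast velocity alone, the optimal error is of order $\sqrt\varepsilon$, and no pair potential of range at most $\frac1{10}\varepsilon\log(1/\varepsilon)$ improves this order. A simple attraction of range $C\varepsilon\log(1/\varepsilon)$ reduces it to $\varepsilon+\sqrt{\varepsilon/N}$. No controller based on relative positions achieves a better order, even with unlimited memory and communication. Since the optimal error with global localization is of order $\varepsilon$, attraction replaces localization precisely when $N\gtrsim1/\varepsilon$. If the domain has a corner, or if it is $C^2$ and the range is at least $\varepsilon^{1/3}$, this accuracy is reached in time polynomial in $1/\varepsilon$, uniformly in $N$, and it carries over to the nonlinear mean-field PDE. The same orders govern the resolution of mapping from noise-free unlocalized data.

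## 1 Introduction

Advection-diffusion PDEs are a standard model for large ensembles of simple robots. Elamvazhuthi, Kuiper and Berman [1] used them to plan mapping and coverage for robots that have no localization and that all receive the same bounded velocity $v(t)$ and activity rate $k(t)$. Their simulations showed poorer coverage when activity was required on only part of the region of interest, which they attributed to limited controllability. They closed with two questions. What can such an ensemble reach? Do pairwise attraction-repulsion potentials, by making it cohesive, improve what it can reach?

Later work on controllability and density control uses velocity fields that depend on position [2, 3], or robots that measure the target field locally [4]. The bounds in [5] compare a finite ensemble with its PDE model, rather than with the target.

We answer both questions at bounded speed, in terms of the worst-case Wasserstein error of the coverage. Under the assumptions of Section 2, and for a small inverse Péclet number $\varepsilon$, the optimal errors are as follows, uniformly in the number $N$ of robots.

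| Information used by the robots | Order of the optimal error |
|---|---|
| Broadcast velocity only | $\sqrt\varepsilon$ |
| Broadcast and a pair potential of range at most $\frac1{10}\varepsilon\log(1/\varepsilon)$ | $\sqrt\varepsilon$ |
| Broadcast and a pair potential of range at least $C\varepsilon\log(1/\varepsilon)$ | $\varepsilon+\sqrt{\varepsilon/N}$ |
| The entire history of all relative positions | $\varepsilon+\sqrt{\varepsilon/N}$ |
| The entire history of all absolute positions | $\varepsilon$ |

Thus a constant-factor increase in sensing range takes the ensemble from no gain in order to the largest gain that relative sensing permits. For $C^2$ domains (with range at least $\varepsilon^{1/3}$) and for domains with a corner, we also bound the mission time.

Several ingredients have precedents. The averaging of independent errors in a cohesive group is the "many wrongs" principle [6], and a corresponding $1/N$ law for the growth of variance is known in cooperative localization [7]. Adams, Engel and Gvalani [8] prove metastability of a droplet of attracting particles in free space, for a fixed potential and fixed $N$ at low temperature. They also derive a Nash-type decay estimate with $N$-dependent constants. Cluster formation and coarsening are studied in [9]. Our cohesion and dispersion estimates have to hold uniformly in $N$, for a range that shrinks with the noise, and in the presence of walls. The use of walls to remove uncertainty goes back at least to sensorless manipulation [10]. The pursuit construction in Lemma 12 is that of Burdzy, Chen and Jones [11]; see [12] for a grid version. To our knowledge, the matching bounds above and the threshold in the range are new.

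Sections 2 and 3 describe the robots and their models, and Section 4 collects preliminaries. Section 5 states the results. The lower bounds are proved in Section 6, the upper bounds in Section 7, and the time bounds in Section 8. Section 9 concludes.

## 2 Task Descriptions and Assumptions

In the *coverage assignment*, the ensemble must distribute its activity according to a target probability measure. In the *mapping assignment*, a scalar field must be estimated from the total rate at which the robots record observations of it.

### 2.1 Environment and robot capabilities

The environment $\Omega\subset\mathbb R^d$, $d\ge2$, is a known, bounded, connected Lipschitz domain with a uniform exterior ball condition. This means that the set $\mathcal N(x)$ of inward unit normals defined by exterior balls touching at $x\in\partial\Omega$ is nonempty, and that
$$(x-y)\cdot\nu\le C_0|x-y|^2\qquad(x\in\partial\Omega,\ \nu\in\mathcal N(x),\ y\in\bar\Omega).\tag{1}$$
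Examples are $C^2$ domains, convex domains, and convex polytopes containing finitely many disjoint smooth obstacles. We call $p\in\partial\Omega$ a *corner* if there are a unit vector $\mathbf e$ and $\kappa>0$ such that $\mathbf e\cdot(x-p)\ge\kappa|x-p|$ for $x\in\bar\Omega$ near $p$. The square simulated in [1] has corners.

The robots are points with a compass and a clock. They diffuse with coefficient $D$, and their commanded speed is at most $v_{\max}$. We choose units in which $v_{\max}=\operatorname{diam}\Omega=1$. The diffusion coefficient becomes
$$\varepsilon=\frac{D}{v_{\max}\operatorname{diam}\Omega},\qquad\text{and we set}\qquad\Lambda=\log\frac1\varepsilon,\qquad\delta=\varepsilon+\sqrt{\varepsilon/N}.$$

All robots act at one bounded, preprogrammed rate $k(t)\ge0$, wherever they are. In the notation of [1], the region of interest for coverage is $\Gamma=\Omega$, so detecting it gives no help. The lower bounds use these assumptions on $k$.

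### 2.2 Robot controllers

A controller assigns to robot $i$ a velocity $b_i$ with $|b_i|\le1$. We compare four nested classes.

- $\mathsf{Bro}$: $b_i=v(t)$, a broadcast velocity, as in [1].
- $\mathsf{Pair}(R)$: 
$$b_i=v(t)-\frac1N\sum_j\nabla W(X_i-X_j),\tag{2}$$
where $W\in C^2(\mathbb R^d)$ is even and constant outside $B(0,R)$, and $\|v\|_\infty+\|\nabla W\|_\infty\le1$. The potential may attract, repel, or do both.
- $\mathsf{Rel}$: each $b_i$ is a measurable function of time and of the past of all differences $X_j-X_l$.
- $\mathsf{Abs}$: each $b_i$ is a measurable function of time and of the past of all positions $X_j$.

## 3 Models of Ensemble Coverage and Mapping

### 3.1 Microscopic Models

The initial positions are independent, with an arbitrary common law $y_0$ on $\bar\Omega$. They evolve by
$$dX_i=b_i\,dt+\sqrt{2\varepsilon}\,dB_i+\nu_i\,dL_i.\tag{3}$$
The $B_i$ are independent Brownian motions. The local time $L_i$ increases only when $X_i\in\partial\Omega$, and then $\nu_i\in\mathcal N(X_i)$.

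We write $\langle a_i\rangle=\frac1N\sum_i a_i$, and
$$\bar X=\langle X_i\rangle,\quad\bar B=\langle B_i\rangle,\quad\bar L=\langle L_i\rangle,\quad Z_i=|X_i-\bar X|,\quad\mathcal D(t,z)=\mathbb E\langle|X_i(t)-z|\rangle.$$
The normalized expected coverage at time $T$ is
$$\mu=\frac{\int_0^Tk(t)\,\langle\operatorname{Law}X_i(t)\rangle\,dt}{\int_0^Tk(t)\,dt}.\tag{4}$$
For mapping a field $H$, the datum is the normalized mean observation rate $g_H(t)=\mathbb E\langle H(X_i(t))\rangle$.

### 3.2 Macroscopic Models

The mean-field model associated with (2) is
$$\partial_ty=\nabla\cdot\big(\varepsilon\nabla y-(v-\nabla W*y)\,y\big),\qquad y(0)=y_0,\tag{5}$$
with zero flux on $\partial\Omega$. Its solution is understood as the law of the corresponding nonlinear reflected diffusion. Its coverage is given by (4), with $y(t)$ as the law.

In the coverage model of [1], robots do not interact, and they pause after each action and restart at a rate $k_f>0$. For $\Gamma=\Omega$ that model reads
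$$\partial_ty_1=\nabla\cdot(\varepsilon\nabla y_1-vy_1)-ky_1+k_fy_2,\qquad\partial_ty_2=ky_1-k_fy_2,\qquad\partial_ty_3=ky_1,\tag{6}$$
with zero flux and initial state $(y_0,0,0)$. Its normalized coverage is $y_3(T)/\int_\Omega y_3(T)$.

## 4 Mathematical Preliminaries

Unless stated otherwise, the constants $c,C>0$ depend only on $\Omega$ and on parameters that are eventually fixed in terms of $\Omega$. They never depend on $\varepsilon$, $N$ or $y_0$. We always take $\varepsilon$ small in terms of the same quantities, and $a\asymp b$ means $cb\le a\le Cb$. The 1-Wasserstein distance is $\mathcal W_1$, and $L(I)$ is the increment of $L$ over $I$.

Since $\Omega$ is Lipschitz, each $x\in\bar\Omega$ has a unit vector $\mathbf e$ with $B(x+s\mathbf e,cs)\subset\Omega$ for $0<s<c$. In particular, $|\Omega\cap B(x,\varepsilon)|\ge c\varepsilon^d$. A *route* is a Lipschitz path $z:[0,S]\to\bar\Omega$ with
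$$|\dot z|\le\tfrac12,\qquad1\le S\le C,\qquad\operatorname{dist}(z(t),\partial\Omega)\ge c\min(t,S-t).\tag{7}$$
Any two points of $\bar\Omega$ are joined by a route: leave and arrive along the axes of their cones, and connect these through a fixed compact subset of $\Omega$.

For continuous $\omega$ with $\omega(0)\in\bar\Omega$, the Skorokhod problem $x=\omega+\int\nu\,dL$ has a unique solution, and $x,L$ are Lipschitz if $\omega$ is [13]. In the Lipschitz case, (1) with $y=x(t\pm s)$ gives $\dot x\cdot\nu=0$ at almost every contact time. Hence
$$\dot x\perp(\dot\omega-\dot x)\quad\text{a.e.},\qquad|\dot x|\le|\dot\omega|,\qquad\dot L\le|\dot\omega|.\tag{8}$$
For two solutions on $[0,S]$ with $\sup|\omega-\tilde\omega|\le\eta\le1$, we have
$$\sup|x-\tilde x|\le C\sqrt\eta\;e^{C(L(S)+\tilde L(S))}.\tag{9}$$
Indeed, by (1), $u=(x-\omega)-(\tilde x-\tilde\omega)$ satisfies $d|u|^2\le C(|u|^2+\eta)\,d(L+\tilde L)$, and Gronwall's lemma applies.

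Girsanov's theorem gives a unique weak solution of (3) for every controller. If $b_i=-\nabla_i\mathcal U$ for a smooth function $\mathcal U$, then the law of the ensemble converges to the density proportional to $e^{-\mathcal U/\varepsilon}$ on $\Omega^N$. The convergence is in total variation and is uniform in the initial state. This standard fact follows from reversibility, Girsanov's theorem and the strict positivity of the Neumann heat kernel [14].

**Lemma 1.** *There is a smooth $\chi:\mathbb R^d\to[0,1]$ with $|\nabla\chi|\le C/\varepsilon$, $|\nabla^2\chi|\le C/\varepsilon^2$, and $\nu\cdot\nabla\chi(x)\le-c/\varepsilon$ for $x\in\partial\Omega$, $\nu\in\mathcal N(x)$. Consequently, for every controller and every interval $I=[s,t]$,*
$$\mathbb E\big[e^{cL_i(I)/\varepsilon}\,\big|\,\mathcal F_s\big]\le e^{1+C|I|/\varepsilon}.\tag{10}$$
*The same bound holds for $\bar L$.*

*Proof.* Let $\chi(x)=\mathbb P(x+\varepsilon\xi\notin\Omega)$, with $\xi$ a standard Gaussian vector. The derivative bounds are immediate, and
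$$-\varepsilon\,\nu\cdot\nabla\chi(x)=\mathbb E[\xi\cdot\nu\,;\ x+\varepsilon\xi\in\Omega].$$
On this event, (1) gives $\xi\cdot\nu\ge|\xi\cdot\nu|-2C_0\varepsilon|\xi|^2$. The event contains $\{\xi\in B(\mathbf e,c)\}$, so the expectation is bounded below by a positive constant.

By Itô's formula, $\exp(\chi(X_i)+cL_i/\varepsilon-Ct/\varepsilon)$ is a supermartingale. This proves (10), and convexity gives the bound for $\bar L$. ∎

In particular, $\|L_i(I)\|_{L^2}\le C(|I|+\varepsilon)$.

## 5 Accuracy Problem for the Coverage and Mapping Assignments

**Problem 2 (Coverage Accuracy).** For a class $\mathsf S$ of controllers, determine
$$\mathcal E(\mathsf S)=\sup_{\mu_*}\ \inf_{b\in\mathsf S,\ T,\ k}\ \mathcal W_1(\mu,\mu_*),$$
where $\mu_*$ ranges over the probability measures on $\bar\Omega$.

The supremum is unchanged if it is restricted to smooth densities, because the infimum is 1-Lipschitz in $\mu_*$.

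**Theorem 3.** *Let $\Omega$ be as in Section 2.1. There are $A_0,\varepsilon_0>0$, depending only on $\Omega$, such that for all $\varepsilon\le\varepsilon_0$, $N\ge1$ and $y_0$:*

1. *$\mathcal E(\mathsf{Bro})\asymp\mathcal E(\mathsf{Pair}(R))\asymp\sqrt\varepsilon$ if $R\le\varepsilon\Lambda/10$;*
2. *$\mathcal E(\mathsf{Pair}(R))\asymp\mathcal E(\mathsf{Rel})\asymp\varepsilon+\sqrt{\varepsilon/N}$ if $R\ge A_0\varepsilon\Lambda$;*
3. *$\mathcal E(\mathsf{Abs})\asymp\varepsilon$.*

The proof of Theorem 3 waits for equilibrium and gives no useful bound on $T$. The next result supplies one.

**Theorem 4.** *Assume in addition that*

- *(a) $\partial\Omega$ is $C^2$ and $R\ge\varepsilon^{1/3}$, or*
- *(b) $\Omega$ has a corner and $R\ge A_0\varepsilon\Lambda$, with $A_0$ sufficiently large in terms of $\Omega$.*

*Then for all small $\varepsilon$, all $N$, $y_0$, $\mu_*$ and all $h\in(0,1)$, there are a controller in $\mathsf{Pair}(R)$ and a rate $k$ with*
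$$\mathcal W_1(\mu,\mu_*)\le C(\delta+h),\qquad T\le Ch^{1-d}\Lambda.$$
*In these domains, the same statement holds for $\mathsf{Bro}$ with $\sqrt\varepsilon$ in place of $\delta$.*

Up to the logarithm, this time is the length of a lawnmower path of spacing $h$.

**Corollary 5 (PDE models).** *For small $\varepsilon$, the optimal worst-case error of model (6) with $|v|\le1$ is of order $\sqrt\varepsilon$. For model (5), with $(v,W)$ constrained as in $\mathsf{Pair}(R)$, it is of order $\sqrt\varepsilon$ if $R\le\varepsilon\Lambda/10$, and of order $\varepsilon$ under (a) or (b).*

Define the *mapping resolution* of a controller on $[0,T]$ as the least $\lambda$ such that, for all Lipschitz fields $H$ and $H'$,
$$\|H-H'\|_\infty\le\sup_{t\le T}|g_H(t)-g_{H'}(t)|+\lambda\operatorname{Lip}(H-H').$$

**Corollary 6 (Mapping).** *Under the hypotheses of Theorem 3, the infimum of the mapping resolution over each class and over $T$ has the order stated there.*

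## 6 Lower Bounds

### 6.1 Dispersion under Short-Range Interactions

**Lemma 7.** *Consider a controller in $\mathsf{Pair}(R)$, with $R\le\varepsilon\Lambda/10$, acting in $\mathbb R^d$ without walls. Let $\tau,\alpha\in(0,1)$, and let $\varepsilon$ be small in terms of $d$ and $\alpha$. For every initial state and every $z$,*
$$\mathbb P\big(\langle|X_i(\tau)-z|\rangle\le\alpha\sqrt\varepsilon\big)\le(C\alpha^d)^N,\qquad C=C(d,\tau).$$

*Proof.* A moving frame removes $v$. Normalize $W$ to vanish outside $B(0,R)$, so that $|W|\le R$, and put $\beta=R/\varepsilon\le\Lambda/10$. Let
$$U(x)=\frac1{N\varepsilon}\sum_{i<j}W(x_i-x_j)=\frac12\sum_iV_i(x_i),\qquad V_i(\cdot)=\frac1{N\varepsilon}\sum_{j\ne i}W(\cdot-x_j).$$
The process is symmetric with respect to $m=e^{-U}dx$, and its Dirichlet form is $\varepsilon\int|\nabla f|^2dm$. Wherever the other robots are, $V=V_i$ satisfies $|V|\le\beta$ and $\|V\|_{L^d}\le C\beta R$.

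*Step 1: one robot.* For a probability density $\rho$ on $\mathbb R^d$, set
$$g=\rho e^V,\qquad I=\int|\nabla\log g|^2\rho,\qquad Q=\int e^{2|V|}\rho,\qquad s=\frac d{d-1}.$$
The Sobolev and Cauchy–Schwarz inequalities give
$$\|g\|_s\le C\|\nabla g\|_1\le C\sqrt{IQ}\le Ce^\beta\sqrt I.$$
Since $(e^{2|V|}-1)e^{-V}\le2e^{3\beta}|V|$, Hölder's inequality gives
$$Q-1\le C\beta e^{4\beta}R\sqrt I\le C\Lambda^2\varepsilon^{3/5}\sqrt I\le\sqrt{\varepsilon I}.$$
Jensen's inequality $\int\rho\log(g^s/\rho)\le\log\int g^s$ yields $\int\rho\log\rho\le d\log\|g\|_s+d\int|V|\rho$. Also $\int|V|\rho\le\frac12\log Q$. Therefore, for every $\sigma>0$,
$$\int\rho\log\rho+\frac12\int V\rho\ \le\ \frac d2\Lambda+C+C\log(1+\varepsilon I)\ \le\ \frac\sigma2\,\varepsilon I+\gamma(\sigma),\tag{11}$$
where $\gamma(\sigma)=\frac d2\Lambda+C+C\log(1+C/\sigma)$.

*Step 2: $N$ robots.* Let $f\ge0$ be Lipschitz and compactly supported, with $\int f^2dm=1$. Put $\rho=f^2e^{-U}$, and let $\rho_i$ be the conditional density of $x_i$ given the other coordinates. Conditioning reduces differential entropy, so $\int\rho\log\rho\le\sum_i\int\rho\log\rho_i$. Moreover, $\nabla_i\log(\rho_ie^{V_i})=2\nabla_i\log f$. Summing (11) over $i$ and dividing by two gives
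$$\int f^2\log f\,dm\le\sigma\,\varepsilon\int|\nabla f|^2dm+\frac N2\gamma(\sigma)\qquad(\sigma>0).$$
This extends to the form domain by density. By the Davies–Simon theorem [15, Corollary 2.2.8], such a family of inequalities implies that the semigroup satisfies
$$\|P_t\|_{L^2(m)\to L^\infty}\le\exp\Big(\frac1t\int_0^t\frac N2\gamma(\sigma)\,d\sigma\Big).$$
By duality, the transition density at time $\tau$ with respect to $m$ is at most $(C\varepsilon^{-d/2})^N$.

*Step 3: volume.* The $m$-measure of the event in the lemma is at most
$$e^N\int\exp\Big(-\sum_i\frac{|x_i-z|}{\alpha\sqrt\varepsilon}-U(x)\Big)dx.$$
Write $U=\sum_i\tilde V_i(x_i)$, where $\tilde V_i$ contains only the terms of $V_i$ with $j<i$. Integrate in the order $x_N,\dots,x_1$, using $e^{-\tilde V_i}\le1+e^\beta|\tilde V_i|$. Each integration contributes at most $C\alpha^d\varepsilon^{d/2}+C\beta e^\beta R^d$, and the second term is $o(\varepsilon^{d/2})$. Multiplying by the density bound proves the lemma. ∎

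### 6.2 Limits on Positioning

**Proposition 8.** *Let $B(z,\varrho)\subset\Omega$ and $\tau=\varrho/8$, and let $\varepsilon$ be small in terms of $d$ and $\varrho$. There is $c=c(d,\varrho)$ such that, for all $t\ge\tau$,*
$$\mathcal D(t,z)\ge\begin{cases}c\,\varepsilon&\text{in }\mathsf{Abs},\\ c\,\delta&\text{in }\mathsf{Rel},\\ c\sqrt\varepsilon&\text{in }\mathsf{Pair}(R),\ R\le\varepsilon\Lambda/10.\end{cases}$$
*If $y_0(B(z,\varrho))\le\frac12$, these bounds hold for all $t\ge0$.*

*Proof.* Call a robot *quiet* if the oscillation of $\sqrt{2\varepsilon}B_i$ on $[(t-\tau)_+,t]$ is at most $\varrho/4$. This fails with probability at most $Ce^{-c/\varepsilon}$. A quiet robot that ends within $\varrho/2$ of $z$ stays in $B(z,\varrho)$ throughout this interval, because the displacement after its last visit to the complement could not exceed $3\varrho/8$. If $y_0(B(z,\varrho))\le\frac12$, this gives $\mathcal D(t,z)\ge c$ for $t\le\tau$. For $t\ge\tau$, we relabel $[t-\tau,t]$ as $[0,\tau]$.

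*Absolute positions.* Let $s=\alpha\varepsilon$. If a quiet robot ends within $s$ of $z$, then
$$\big|X_i(\tau-s)+\sqrt{2\varepsilon}\,(B_i(\tau)-B_i(\tau-s))-z\big|\le2s.$$
This has probability at most $C\alpha^{d/2}$. For small $\alpha$, it follows that $\mathcal D\ge s/2$.

*Relative positions.* By the preceding bound, we may assume $N\le1/\varepsilon$. Continue the process from time $0$ with the same feedback but without walls, setting the feedback to zero wherever it is undefined. By Girsanov's theorem, the two laws agree until the first wall contact.

Without walls, the coordinates $X_i-\bar X$ solve a closed equation driven by the processes $B_i-\bar B$, and they determine the drifts. One weak solution is obtained by solving this equation and adjoining an independent $\bar B$. By uniqueness in law, $\bar X(\tau)$ is therefore the sum of $\sqrt{2\varepsilon}\,\bar B(\tau)$ and an independent vector. For the original process, this gives
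$$\mathbb P\big(\text{no contact},\ |\bar X(\tau)-z|\le\alpha\sqrt{\varepsilon/N}\big)\le C\alpha^d.$$
On the event $\langle|X_i(\tau)-z|\rangle\le\alpha\sqrt{\varepsilon/N}$, every robot ends within $\alpha\sqrt{N\varepsilon}\le\alpha$ of $z$. For small $\alpha$, this event thus has probability at most $C\alpha^d+CNe^{-c/\varepsilon}\le\frac12$. The bound follows.

*Short range.* Let $\sigma_i$ be the first contact time of robot $i$, and let $\sigma$ be the first time at which more than $\sqrt\varepsilon N$ robots have made contact. Put $\tilde X_i=X_i$ until $\sigma_i\wedge\sigma$. Afterwards, let $\tilde X_i$ move without walls, with the same noise and with the drift (2) computed from $\tilde X$.

Then $\tilde X$ solves the wall-free system with additional adapted drifts of size at most $2\sqrt\varepsilon$. The Girsanov density relative to the wall-free system has second moment at most $e^{2N\tau}$. By Cauchy–Schwarz and Lemma 7, we can fix $\alpha$ so small that
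$$\mathbb P\big(\langle|\tilde X_i(\tau)-z|\rangle\le\alpha\sqrt\varepsilon\big)\le(C\alpha^{d/2})^N\le\tfrac14.\tag{12}$$

Suppose that $\mathcal D\le\alpha'\sqrt\varepsilon$. By the observation on quiet robots, the expected fraction of robots that make contact is at most $C\alpha'\sqrt\varepsilon$. Hence $\mathbb P(\sigma\le\tau)\le C\alpha'$. On $\{\sigma>\tau\}$,
$$|\tilde X_i(\tau)-z|\le|X_i(\tau)-z|+\mathbf 1_{\{\sigma_i\le\tau\}}\big(2+\sqrt{2\varepsilon}\,|B_i(\tau)|\big).$$
The average of the right side has expectation at most $C\alpha'\sqrt\varepsilon+C\varepsilon^{3/4}$. For small $\alpha'$, Markov's inequality shows that the probability in (12) exceeds $\frac12$, a contradiction. ∎

## 7 Upper Bounds

Let $q(x)=\sqrt{\varepsilon^2+|x|^2}$ and $F=\nabla q$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\theta\in(0,\frac12]$ and $r>0$, we use the attractive potential
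$$W=\theta w,\qquad\nabla w(x)=\zeta(|x|/r)\,F(x),\qquad w(0)=\varepsilon.\tag{13}$$
Its range is $2r$, and $\min(|x|,r)\le w(x)\le\varepsilon+|x|$. From now on, $|v|\le\frac12$.

### 7.1 Cohesion Estimates

A *seed* at time $0$ is an $\mathcal F_0$-measurable set $G_0$ of robots whose mutual distances are at most $r/4$ and which satisfies $\mathbb E|G_0^c|\le\varepsilon^5N$.

The ensemble is *cohesive* on a time interval $J$ if, for all $t\in J$, all $x\ge0$ and all intervals $I\subset J$ of length at most $\varepsilon$,
$$\mathbb E\langle Z_i(t)\rangle\le C\varepsilon,\qquad\mathbb E\Big\langle\int_I(Z_i-x)_+\,dL_i\Big\rangle\le C\varepsilon^2e^{-cx/\varepsilon}+C\varepsilon^3.\tag{14}$$

**Lemma 9.** *For each $\theta$ there is $A$ with the following property. If $A\varepsilon\Lambda\le r\le\varepsilon^{1/3}$ and there is a seed at time $0$, then the ensemble is cohesive on $[1,1/\varepsilon]$, whatever the control $v$.*

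*Proof.* For a small $a\in(0,1)$ and a set $G$ of robots, define
$$\phi_{ij}=\exp\Big(\frac a\varepsilon\,q(X_i-X_j)+a^2\chi(X_i)+a^2\chi(X_j)\Big),\qquad\Phi_i=\frac1N\sum_{j\in G}\phi_{ij},\qquad\Phi=\frac1N\sum_{i\in G}\Phi_i.$$
Let $M=\frac12e^{ar/(2\varepsilon)}$. Start with $G=G_0$, so that $\Phi_i\le C\sqrt M<M$ for $i\in G$. We shrink $G$ by two rules:

1. Remove $i$ when $\Phi_i$ reaches $M$, one robot at a time in case of ties.
2. Set $G=\emptyset$ as soon as $|G^c|>\varepsilon N$.

For $i,j\in G$, the triangle inequality and the inequality of arithmetic and geometric means give
$$2M\ge\Phi_i+\Phi_j\ge2(1-\varepsilon)\,e^{a|X_i-X_j|/(2\varepsilon)}.$$
Hence $|X_i-X_j|\le r$, and the cutoff in (13) is inactive within $G$.

*Step 1: the restoring force.* For $i,j,l\in G$, put $u=X_i-X_j$ and
$$\gamma_{ijl}=F(u)\cdot\big(F(X_i-X_l)-F(X_j-X_l)\big).$$
This is nonnegative because $q$ is convex. Suppose that $u$ is a longest side of the triangle, and write $u=x+y$ with $x=X_i-X_l$ and $y=X_l-X_j$. Then $u\cdot x\ge0$ and $u\cdot y\ge0$, so
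$$\gamma_{ijl}=\frac1{q(u)}\Big(\frac{u\cdot x}{q(x)}+\frac{u\cdot y}{q(y)}\Big)\ge\frac{|u|^2}{q(u)^2}.$$
The right side is at least $\frac12$ if $|u|\ge\varepsilon$. If $|u|<\varepsilon$, the weights $\phi$ of all three sides are bounded by an absolute constant. The weight of a longest side is at least $e^{-2}$ times that of any other side. Summing cyclically and then over all triples, we obtain
$$\frac1{N^3}\sum_{i,j,l\in G}\phi_{ij}\gamma_{ijl}\ge c_1\Phi-C_1,\tag{15}$$
with absolute constants $c_1,C_1>0$.

*Step 2: Itô's formula.* Robots outside $G$ contribute at most $\varepsilon$ to $|b_i-b_j|$. Also $\Delta q\le d/q$. If $q(u)\ge\varepsilon/a$ then $a\varepsilon/q(u)\le a^2$, and otherwise $\phi_{ij}\le e^3$. For $\varepsilon\le a$, the $dt$-coefficient of $d\phi_{ij}$ is therefore at most
$$\frac{\phi_{ij}}\varepsilon\Big(-\frac{a\theta}N\sum_{l\in G}\gamma_{ijl}+Ca^2\Big)+\frac C\varepsilon,$$
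with $C$ independent of $a$. By (1) and Lemma 1, the coefficient of $dL_i$ is at most $\varepsilon^{-1}\phi_{ij}(aC_0r-ca^2)$, and likewise for $dL_j$.

Fix $a$ small in terms of $\theta$. For small $\varepsilon$, we have $aC_0r\le ca^2/2$. Let $\eta(t)$ be the fraction of robots removed by rule 1. Each such removal lowers $\Phi$ by at least $M/N$, and rule 2 can only lower $\Phi$. Using (15), we find
$$d\Phi\le\frac{C-c\Phi}\varepsilon\,dt-\frac c\varepsilon\big\langle\mathbf 1_{\{i\in G\}}\Phi_i\,dL_i\big\rangle-M\,d\eta+d(\text{martingale}).\tag{16}$$

*Step 3: consequences.* Since $r\le\varepsilon^{1/3}$, (16) gives
$$\mathbb E\Phi(t)\le C\sqrt M\,e^{-ct/\varepsilon}+C\le C\qquad(t\ge1).$$
Integrating (16) over $I$ then gives $\mathbb E\langle\int_I\mathbf 1_{\{i\in G\}}\Phi_i\,dL_i\rangle\le C\varepsilon$. Integrating it over $[0,1/\varepsilon]$ gives
$$\mathbb E\,\eta(1/\varepsilon)\le C(\sqrt M+\varepsilon^{-2})/M\le\varepsilon^5$$
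if $A$ is large. By Markov's inequality, rule 2 is used with probability at most $2\varepsilon^4$. Thus $\mathbb E|G^c|\le C\varepsilon^4N$ at time $1/\varepsilon$.

For $i\in G$, we have $Z_i\le\varepsilon+|G|^{-1}\sum_{j\in G}|X_i-X_j|$. Jensen's inequality gives $e^{aZ_i/\varepsilon}\le C\Phi_i$, and hence
$$(Z_i-x)_+\le C\varepsilon\,e^{-ax/\varepsilon}\,\Phi_i.$$
This bounds the contribution of $G$ to (14). For the other robots, use $Z_i\le1$. They contribute at most $C\varepsilon^4$ to the first estimate and, by Cauchy–Schwarz and (10), at most $C\varepsilon^3$ to the second. ∎

### 7.2 Tracking a Route

The pair forces cancel in the equation for $\bar X$. It remains to control the push of the walls at the two ends of a route.

**Lemma 10.** *Let $z$ be a route, and set $v(t_0+t)=\dot z(t)$. If the ensemble is cohesive on $[t_0,t_0+S]$, then*
$$\mathcal D(t_0+t,z(t))\le C\big(\delta+\mathbb E|\bar X(t_0)-z(0)|\big),\qquad0\le t\le S.$$

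*Proof.* Take $t_0=0$. Write $\bar X-z=\xi+P$, where
$$\xi(t)=\bar X(0)-z(0)+\sqrt{2\varepsilon}\,\bar B(t),\qquad P(t)=\Big\langle\int_0^t\nu_i\,dL_i\Big\rangle.$$
Let $\xi^*=\sup|\xi|$ and $s(t)=\operatorname{dist}(z(t),\partial\Omega)$.

If $X_i\in\partial\Omega$, then $s\le|X_i-z|$, and (1) with $y=z-s\nu_i$ gives
$$(X_i-z)\cdot\nu_i\le-s+4C_0|X_i-z|^2.$$
Since $|X_i-z|\le\min(1,|P|+Z_i+\xi^*)$, it follows that
$$P\cdot\nu_i\le C|P|^2+C(Z_i+\xi^*)-s.$$
Now $d|P|^2=2\langle P\cdot\nu_i\,dL_i\rangle$. Gronwall's lemma gives $\sup|P|^2\le Ce^{C\bar L(S)}(J_1+J_2)$, where
$$J_1=\Big\langle\int_0^S(Z_i-cs)_+\,dL_i\Big\rangle,\qquad J_2=\int_0^S(\xi^*-cs)_+\,d\bar L.$$

Split $[0,S]$ into intervals of length at most $\varepsilon$. Then (7) and (14) give $\mathbb EJ_1\le C\varepsilon^2$.

By (7), we also have $J_2\le C\Theta\,(\xi^*+\varepsilon)^2$, where
$$\Theta=\sup_{n\ge1}\frac{\bar L\big(\{t\in[0,S]:\min(t,S-t)\le n\varepsilon\}\big)}{n\varepsilon}.$$
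By (10) and a union bound over $n$, $\mathbb P(\Theta>x\mid\mathcal F_0)\le Ce^{-cx}$. By (10) and Jensen's inequality, each fixed conditional moment of $e^{C\bar L(S)}$ is bounded. Finally, $\|\sqrt{2\varepsilon}\sup|\bar B|\|_{L^2}\le C\delta$.

Cauchy–Schwarz, applied conditionally on $\mathcal F_0$, now yields
$$\mathbb E\sup|P|\le C\big(\delta+\mathbb E|\bar X(0)-z(0)|\big).$$
The lemma follows from $|X_i-z|\le Z_i+|\xi|+|P|$. ∎

### 7.3 Positioning by a Constant Velocity

For constant $v$, the invariant law on $\Omega^N$ is
$$\pi_v\propto e^{-N\mathcal H/\varepsilon},\qquad\mathcal H=\langle\ell(x_i)\rangle+\frac\theta{N^2}\sum_{i<j}w(x_i-x_j),\qquad\ell(x)=\max_{y\in\bar\Omega}v\cdot(y-x).$$
The first part of the next lemma uses a standard device of statistical mechanics: a suitable external field suppresses fluctuations (compare [16]).

**Lemma 11.** *There is $v$ with $|v|\le\frac12$ such that $\mathbb E|\bar X-\mathbb E\bar X|^2\le2d\,\varepsilon/N$ under $\pi_v$. If $r=A\varepsilon\Lambda$ with $A$ large, an ensemble with law $\pi_v$ has a seed.*

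*Proof.* Place the origin in $\Omega$, and let $m(v)=\mathbb E_{\pi_v}\bar X$. Then $|m|\le1$ and
$$\operatorname{div}m(v)=\frac N\varepsilon\,\mathbb E_{\pi_v}|\bar X-m(v)|^2.$$
By the divergence theorem, the mean of $\operatorname{div}m$ over $B(0,\frac12)$ is at most $2d$. This proves the first claim.

Let $s=(d+6)\varepsilon\Lambda$. Placing all robots within $\varepsilon$ of a zero of $\ell$ in $\bar\Omega$ shows that $\int e^{-N\mathcal H/\varepsilon}\ge(c\varepsilon^d)^N$. Hence $\mathbb P(\mathcal H>s)\le(C\varepsilon^6)^N$.

Given the other robots, $X_i$ has density proportional to $e^{-u_i/\varepsilon}$, where
$$u_i(x)=\ell(x)+\frac\theta N\sum_{j\ne i}w(x-X_j).$$
This function is 1-Lipschitz, so the same volume comparison gives $\mathbb P(u_i(X_i)>\min_{\bar\Omega}u_i+s)\le C\varepsilon^6$. Moreover,
$$\min_{\bar\Omega}u_i\le\frac1N\sum_lu_i(X_l)\le2\mathcal H+\varepsilon.$$
Thus $G_0=\{i:u_i(X_i)\le4s\}$ satisfies $\mathbb E|G_0^c|\le\varepsilon^5N$.

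For $i,l\in G_0$, average the triangle inequality for the metric $\min(|x-y|,r)$ over a third robot. This gives
$$\theta\min(|X_i-X_l|,r)\le u_i(X_i)+u_l(X_l)\le8s.$$
So $G_0$ is a seed if $A\ge32(d+6)/\theta$. ∎

*Proof of Theorem 3.* Fix two disjoint balls of equal radius in $\Omega$. One of them, with center $z$, has $y_0$-mass at most $\frac12$. If $\mu_*$ is the point mass at $z$, then
$$\mathcal W_1(\mu,\mu_*)=\int k(t)\,\mathcal D(t,z)\,dt\Big/\int k\,dt.$$
Proposition 8 gives all the lower bounds.

For the upper bounds, note that if $\mu_z$ is the image of $k\,dt/\int k$ under a map $t\mapsto z(t)$, then
$$\mathcal W_1(\mu,\mu_z)\le\int k(t)\,\mathcal D(t,z(t))\,dt\Big/\int k\,dt.\tag{17}$$

Take $\theta=\frac12$, $r=A\varepsilon\Lambda$, $A_0=2A$, and $v$ as in Lemma 11. Start from $\pi_v$ and hold this velocity for one unit of time. By Lemmas 9 and 11, $\mathbb E\langle|X_i(1)-m(v)|\rangle\le C\delta$. Hence a point $z_0\in\bar\Omega$ nearest to $m(v)$ satisfies $\mathbb E|\bar X(1)-z_0|\le C\delta$. By Lemma 10, the ensemble then tracks any route from $z_0$ with error at most $C\delta$.

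The same holds from every initial configuration if we first wait until the law is within $\varepsilon$ of $\pi_v$ in total variation. Approximate $\mu_*$ to within $\varepsilon$ by a finitely supported measure, and make one such trip to each atom. Put the corresponding weight of $k$ on the last $\varepsilon$ units of time of each trip. Then (17) gives $\mathcal E(\mathsf{Pair}(R))\le C\delta$.

For $N=1$ this is a broadcast controller. Coverage in $\mathsf{Bro}$ does not depend on $N$, so $\mathcal E(\mathsf{Bro})\le C\sqrt\varepsilon$.

In $\mathsf{Abs}$, use $b_i=-F(X_i-z)$ for each atom $z$ in turn. The invariant density is proportional to $e^{-q(x-z)/\varepsilon}$. Since $|\Omega\cap B(z,\varepsilon)|\ge c\varepsilon^d$, its mean distance from $z$ is at most $C\varepsilon$.

The remaining inequalities follow from the inclusions between the classes. ∎

## 8 Coverage in Polynomial Time

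We now replace the wait for equilibrium by a procedure of duration $C\Lambda$. Choose the origin on $\partial\Omega$ and a unit vector $\mathbf e$ as follows.

In case (b), the origin is the corner, and $\mathbf e$ is as in its definition.

In case (a), the origin is a point of $\bar\Omega$ farthest from a fixed point of $\Omega$, and $\mathbf e$ is the inward normal there. Use coordinates $x=(x',x_d)$ with $x_d=\mathbf e\cdot x$. Then $x_d\ge\frac12|x|^2$ on $\bar\Omega$. Near the origin, $\Omega=\{x_d>f(x')\}$ with $f(0)=0$ and $\nabla f(0)=0$. We extend $f$ from a small neighborhood so that $\frac12I\le\nabla^2f\le CI$ everywhere. By convexity, $x\cdot\nu\le0$ at boundary points near the origin.

We call the control $v=-\mathbf e/2$ *pressing*. A noiseless, noninteracting robot near the origin then satisfies
$$\frac d{dt}|x|^2=-\mathbf e\cdot x+2\,x\cdot\nu\,\dot L\le-c|x|^2.\tag{18}$$
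In case (b), this follows from (1) and (8).

### 8.1 Gathering the Ensemble

**Lemma 12.** *For each small $\varrho>0$, there are $\theta_0>0$ and a random broadcast control of duration $C\Lambda$, independent of $N$ and of the initial state, with the following property. Let $\theta\le\theta_0$, and follow this control by pressing for a time at most $1/\varepsilon$. Then the event $\mathcal B_i$ that robot $i$ is outside $B(0,2\varrho)$ at some time of the pressing has probability at most $\varepsilon^{32}$.*

*Proof.* We first consider noiseless, noninteracting robots and use the pursuit construction of [11].

Place two robots at $x_0\in\bar\Omega$ and $x_1=0$. Let $u_0$, with $|u_0|\le\frac12$, be the velocity of a path in $\bar\Omega$ from $x_0$ to $x_1$. Inductively, the control $u_n$ moves the first robot from $x_n$ to $x_{n+1}$. It moves the second from $x_{n+1}$ to a point $x_{n+2}$, with a velocity that we call $u_{n+1}$. By (8),
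$$|u_{n+1}|\le|u_n|,\qquad\sum_n\|u_{n+1}-u_n\|_{L^2}^2\le\|u_0\|_{L^2}^2.$$
The gaps $g_n=x_{n+1}-x_n=\int u_n$ therefore satisfy $g_{n+1}-g_n\to0$. Any sum of consecutive gaps has length at most $1$, so $g_n\to0$. Once the gap is small, steer the first robot to $0$ along a route. By (9), both robots end in $B(0,\varrho/2)$.

By continuity and compactness, there are finitely many controls, say $m$, with two properties. Each point of $\bar\Omega$ is taken into $B(0,\varrho/2)$ by at least one of them. A neighborhood of $0$ is taken there by all of them. Precede each control by the same long period of pressing. By (18), the second property then holds for all of $\bar\Omega\cap B(0,\varrho)$, and the first is preserved. Append pressing so that the controls have a common duration $S_0$.

For a robot of the actual ensemble, the driving path differs from the noiseless one by at most $\theta S_0+\sqrt{2\varepsilon}\sup|B_i|$. By (10), its local time is at most $C(1+S_0)$, except with probability $e^{-c/\varepsilon}$. Hence, by (9), if $\theta_0$ is small, both properties hold with target ball $B(0,\varrho)$, except with probability $e^{-c/\varepsilon}$.

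In successive rounds, choose one of the $m$ controls uniformly and independently. The probability $p_n$ that robot $i$ is outside $B(0,\varrho)$ after $n$ rounds satisfies
$$p_{n+1}\le(1-1/m)\,p_n+e^{-c/\varepsilon}.$$
Thus $p_n\le\varepsilon^{33}$ after $C\Lambda$ rounds.

Finally, decrease $\theta_0$ if necessary. By (9) and (18), a robot that starts a unit of pressing in $B(0,\varrho)$ stays in $B(0,2\varrho)$ and ends in $B(0,\varrho)$, except with probability $e^{-c/\varepsilon}$. A union bound completes the proof. ∎

### 8.2 Positioning the Center of Mass

**Lemma 13.** *Under (a) or (b), there are a potential (13) with $2r\le R$ and a random broadcast control of duration $t_0\le C\Lambda$, both independent of $N$ and of the initial state, such that $\mathbb E|\bar X(t_0)|\le C\delta$. The ensemble is cohesive during any route that follows.*

*Proof.* Apply Lemma 12 and then press. We choose $\varrho$ small first, and then $\theta\le\theta_0$ small.

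*Case (b).* Take $r=A\varepsilon\Lambda$ and $\theta\le\kappa/4$, so that $b_i\cdot X_i\le-\kappa|X_i|/4$ in $B(0,2\varrho)$. Let
$$\phi=\exp\big(a\,q(X_i)/\varepsilon+a^2\chi(X_i)\big).$$
As in Step 2 of Lemma 9, the drift of $\phi$ in this ball is at most $(C-c\phi)/\varepsilon$ if $a$ is small in terms of $\kappa$ and $\Omega$. The boundary coefficient is at most $\varepsilon^{-1}\phi\,(2aC_0\varrho-ca^2)$, which is negative for small $\varrho$.

Kill $\phi$ when the robot leaves the ball. After a bounded time, we obtain
$$\mathbb P(|X_i|>x)\le Ce^{-ax/\varepsilon}+\varepsilon^{32}.$$
Thus $\{i:|X_i|\le r/8\}$ is a seed if $A$ is large. Press for one more unit of time. Then Lemma 9 applies, and the same tail bound gives $\mathbb E|\bar X|\le C\varepsilon$.

*Case (a): the seed.* Take $r=\frac12\varepsilon^{1/3}$, and apply Itô's formula to $\langle|X_i|^{32}\rangle$. The interaction term is nonpositive after symmetrization in $i,j$, because $|x|^{32}$ is convex and $\nabla w(x)$ is a nonnegative multiple of $x$. The boundary terms are nonpositive in $B(0,2\varrho)$. Outside this ball, their expectation over a unit interval $I$ is at most $C\,\mathbb E\langle\mathbf 1_{\mathcal B_i}L_i(I)\rangle\le C\varepsilon^{16}$. The remaining drift is at most
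$$-c|X_i|^{32}+C\varepsilon|X_i|^{30}\le-\tfrac c2|X_i|^{32}+C\varepsilon^{16}.$$
Therefore, after time $C\Lambda$ and for the rest of the pressing,
$$\mathbb E\langle|X_i|^{32}\rangle\le C\varepsilon^{16}.\tag{19}$$
The expected fraction of robots outside $B(0,r/8)$ is at most $C\varepsilon^{16/3}\le\varepsilon^5$. So there is a seed, and the ensemble is cohesive one unit of time later.

*Case (a): the normal coordinate.* In $B(0,2\varrho)$, the height $\psi_i=X_{i,d}-f(X_i')\ge0$ has drift at most $-\frac14$ and quadratic variation at most $C\varepsilon\,dt$. For small $a$, the function $\phi=\cosh(a\psi_i/\varepsilon)$ has drift at most $(C-c\phi)/\varepsilon$. It has no boundary term, since $\psi_i=0$ on the wall. Hence $\mathbb E[\psi_i;\mathcal B_i^c]\le C\varepsilon$ after a bounded time. Since $f(x')\le C|x'|^2$, (19) now gives $\mathbb E|\bar X_d|\le C\varepsilon$.

*Case (a): the tangential coordinates.* On the wall within $B(0,2\varrho)$, we have $\nu_i'=-\nu_{i,d}\nabla f(X_i')$. Also $|\nabla f(X_i')-\nabla f(\bar X')|\le CZ_i$. Put $dK=\langle\mathbf 1_{\{|X_i|<2\varrho\}}\nu_{i,d}\,dL_i\rangle\ge0$. On an interval $[t,t+6]$ of cohesion, we can write
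$$d\bar X'=-\nabla f(\bar X')\,dK+d\xi',\qquad d\bar X_d=-\tfrac12\,dt+dK+d\xi_d,\qquad\xi(t)=0.$$
The remainder $\xi$ consists of the mean noise, a term of total variation at most $C\langle\int Z_i\,dL_i\rangle$, and the pushes outside $B(0,2\varrho)$. By (14) and Lemma 12, $\xi^*=\sup|\xi|$ satisfies $\mathbb E\xi^*\le C\delta$.

The vector $u=\bar X'-\xi'$ satisfies $d|u|\le(-\frac12|u|+C\xi^*)\,dK$. Since $\bar X_d$ changes by at most $1$, the increment of $K$ is at least $1$ when $\xi^*\le1$. Consequently,
$$|\bar X'(t+6)|\le e^{-1/2}|\bar X'(t)|+C\xi^*.$$
This inequality is trivial when $\xi^*>1$. Taking expectations and iterating $C\Lambda$ times gives $\mathbb E|\bar X'|\le C\delta$.

The total duration, including a subsequent route, is less than $1/\varepsilon$. So Lemma 9 applies throughout. ∎

*Proof of Theorem 4.* Cover $\bar\Omega$ by finitely many interior balls and Lipschitz boundary charts. In each, take parallel segments on a grid of mesh $ch$. In a boundary chart, these run in the graph direction and end at the wall. Joining the origin to each segment gives at most $Ch^{1-d}$ routes whose union is $h$-dense in $\bar\Omega$.

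Follow each route after an independent run of the control of Lemma 13. This takes total time at most $Ch^{1-d}\Lambda$. Choose a bounded $k$, supported on the route intervals, with $\mathcal W_1(\mu_z,\mu_*)\le Ch$.

By Lemma 10, the right side of (17), averaged over the random controls, is at most $C\delta$. Hence some deterministic realization achieves the stated error. The case $N=1$ gives the statement for $\mathsf{Bro}$. ∎

### 8.3 Macroscopic Models and Mapping

*Proof of Corollary 5.* In (6), a robot's schedule of pauses is independent of its initial position and of its Brownian motion. Condition on this schedule and delete the pauses. The robot then follows a broadcast controller and acts at deterministic times. Proposition 8, with the target used in the proof of Theorem 3, gives the lower bound. For the upper bound, multiply $k$ by a factor tending to zero. The probability of a pause tends to zero, so the normalized $y_3(T)$ converges to (4).

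For (5), fix $\varepsilon$, $v$, $W$ and $t$. The unreflected driving paths of the robots form a system with additive nondegenerate noise and a bounded, path-dependent pair interaction. Propagation of chaos for such systems [17] gives $\operatorname{Law}X_1(t)\to y(t)$ as $N\to\infty$. The lower bounds of Proposition 8 therefore pass to the limit. The upper bound $C\sqrt\varepsilon$ holds with $W=0$.

Under (a) or (b), take $h=\varepsilon$ in the proof of Theorem 4. The potential, the rate and the law of the random control do not depend on $N$. By dominated convergence, the mean error for (5) is at most $C\varepsilon$. Some realization of the control attains this bound. ∎

*Proof of Corollary 6.* For all $t$ and $z$, we have $|H(z)-g_H(t)|\le\operatorname{Lip}(H)\,\mathcal D(t,z)$. Thus the resolution is at most $\max_z\min_t\mathcal D(t,z)$. The choice $H-H'=1-|\cdot-z|$ shows that equality holds.

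Proposition 8 gives the lower bounds. The controllers in the proof of Theorem 3, applied to the points of an $\varepsilon$-net, give the upper bounds. ∎

## 9 Conclusion

For the domains and the common activity rate considered here, a broadcast-controlled ensemble has worst-case accuracy of order $\sqrt\varepsilon$. Pairwise attraction improves this, as anticipated in [1], once its range passes a threshold of order $\varepsilon\log(1/\varepsilon)$. Above the threshold, one anonymous, memoryless rule is order-optimal among all controllers based on relative positions. It matches the order achieved by global localization when the number of robots is at least of the order of the Péclet number.

Three questions remain open. We have not determined the best constants in the threshold or the least possible mission time. For the mean-field model in a smooth domain, our results leave a gap between the ranges $\varepsilon\Lambda/10$ and $\varepsilon^{1/3}$; for finite ensembles and for domains with a corner, the threshold is determined up to a constant factor. Finally, condition (1) excludes reentrant corners, where the cohesion estimate would need a different argument.
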